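# The exact penalty threshold of the ADMM for penalized zero-variance discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating direction method of multipliers (ADMM) of Ames and Hong for $\ell_1$-penalized eigenproblems with a subspace constraint. Their convergence theorem assumes that the multipliers never move orthogonally to the subspace. We remove this assumption and determine the penalty parameter $\beta$ that is needed without it. Let $\bar\chi$ be the Dikin–Stewart–Todd condition number of the subspace and $A$ the matrix of the eigenproblem. The unmodified method converges to a stationary point from every initial point if $\beta>(2\bar\chi^2+1)\|A\|$. For every subspace with $\bar\chi$ above an absolute constant, $\beta>\bar\chi^2\|A\|$ suffices, and convergence can fail at $\beta=\bar\chi^2\|A\|$. This gives the exact threshold for all proper subspaces in general position of sufficiently large dimension.

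## 1 Introduction

When a labeled data set has more features than observations, its within-class covariance matrix $W$ is singular. Zero-variance discriminant analysis searches the null space of $W$ for directions that separate the classes. To make these directions sparse, Ames and Hong [1] added a weighted $\ell_1$-penalty and applied the ADMM to
$$
\min_{x\in\mathbb R^d,\;y\in\mathbb R^p}\Big\{-\tfrac12x^TAx+\gamma\rho(y):\ \|y\|\le1,\ Mx=y\Big\},\qquad \rho(y)=\sum_{i=1}^p\sigma_i|y(i)|. \tag{1.1}
$$
Here $A=N^TBN$ and $M=DN$, where $B$ is the between-class covariance matrix, $D$ is orthogonal, and the columns of $N$ are an orthonormal basis of the null space of $W$.

We assume only that $A$ is symmetric positive semidefinite, $M^TM=I$, and $\gamma,\sigma_i\ge0$. We write $V$ for the range of $M$, and $P=MM^T$, $Q=I-P$ for the projectors onto $V$ and $V^\perp$. Coordinates of vectors appear in parentheses and iteration numbers as subscripts.

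Theorem 3.1 of [1] asserts convergence to a stationary point if $\beta>3\|A\|$ and the multipliers satisfy
$$
Q(z_{k+1}-z_k)=0\quad\text{for all }k. \tag{1.2}
$$
(The constant $\lambda_0$ there equals 1, since $MM^T$ is a projector.) Condition (1.2) says that every thresholded iterate $y_k$ lies exactly in $V$. It is verified in [1] only for coordinate subspaces, and convergence without it is posed there as a question, together with the rate.

This paper makes two contributions. The first is a convergence theorem with no assumption on the iterates and an explicit penalty bound, $\beta>(2\bar\chi^2+1)\|A\|$. The bound is independent of $\gamma$, $\sigma$ and the initial point. The theorem of [1] is a special case of our Theorem 3.1.

The second, and main, contribution is the exact threshold. For **each** subspace with $\bar\chi\ge\chi_0$, where $\chi_0$ is an absolute constant, the method converges on all instances with $\|A\|\le R$ and from all initial points **if and only if**
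$$
\beta>\bar\chi^2R .
$$
Section 3 proves sufficiency and Section 4 proves necessity.

## 2 The ADMM for Penalized Zero-Variance Discriminant Analysis

### 2.1 The iteration

Let $\beta>\|A\|$. Starting from any $x_0,z_0$, the method of [1] computes
$$
\begin{aligned}
y_{k+1}&=\operatorname*{argmin}_{\|y\|\le1}\ \gamma\rho(y)+\tfrac\beta2\|y-Mx_k-z_k/\beta\|^2,\\
x_{k+1}&=(\beta I-A)^{-1}M^T(\beta y_{k+1}-z_k),\\
z_{k+1}&=z_k+\beta(Mx_{k+1}-y_{k+1}).
\end{aligned}\tag{2.1}
$$
The first step soft-thresholds $Mx_k+z_k/\beta$ at the levels $\gamma\sigma_i/\beta$ and projects the result onto the unit ball. Let $\iota$ be the indicator function of that ball. A triple $(x,y,z)$ is *stationary* if $Mx=y$, $M^Tz=Ax$ and $z\in\partial(\gamma\rho+\iota)(y)$.

### 2.2 Earlier convergence results

Hong, Luo and Razaviyayn [6], Li and Pong [8], and Wang, Yin and Zeng [13] control the multipliers through a smooth block. For (1.1), this requires $M$ to be surjective. In that case, the tight analysis of Themelis and Patrinos [12] gives the bound $\beta>2\|A\|$.

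Without surjectivity, Zhang and Luo [16] and Zhang, Pu and Luo [17] use dual error bounds to analyze modified methods with smoothing and small dual steps. Xie, Yang and Li [14] prove local convergence of the standard ADMM under a second-order condition.

The closest work is that of Lin, Yang, Chen and Ma [9]. Under a subtransversality condition, they prove convergence and rates for two splittings of a general composite problem. Their splittings keep the set constraint in the first block or give it a separate copy, so they differ from (2.1). Their problem class is much broader than ours, but their theorem asserts only that all sufficiently large penalties work. To our knowledge, the exact threshold has not been determined before for a class of non-surjective couplings of this kind.

Our proof borrows several ideas.

- Hoffman-type bounds are used to control dual ascent in [9, 16].
- Combining subgradient inequalities at several time lags, and testing the result in the frequency domain, is the method of Zames and Falb [15]. It was applied to optimization algorithms in [7].
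- Inequality (3.12) below adapts the residual monotonicity of the convex ADMM [5].
- The final passage to convergence of the whole sequence is a variant of [2].

### 2.3 The condition number

Call $f\in\mathbb R^p$ *basic* if the columns of $Q$ indexed by its support are linearly independent. Define
$$
\bar\chi=\max\{\|f\|/\|Qf\|:\ f\ne0\text{ basic}\},
$$
with $\bar\chi=1$ if $Q=0$. This is the Dikin–Stewart–Todd condition number of $V$; see [4, 10, 11].

Write $h\sqsubseteq y$ if each $h(i)$ lies between $0$ and $y(i)$. The next lemma is a form of the known relation between $\bar\chi$ and Hoffman constants [4, 10].

**Lemma 2.1.** *For every $y$ there is $h\sqsubseteq y$ with $Qh=Qy$ and $\|h\|\le\bar\chi\|Qy\|$.*

*Proof.* Choose $h$ of least norm subject to $h\sqsubseteq y$ and $Qh=Qy$. Consider the polyhedron of vectors $f$ supported in the support of $h$, with $Qf=Qy$ and $f(i)h(i)\ge0$ for all $i$. If it had a recession direction $v\ne0$, then $h-tv$ would be feasible and shorter than $h$ for small $t>0$. So it is a polytope. Its vertices are basic and hence have norm at most $\bar\chi\|Qy\|$, and $h$ is a convex combination of them. ∎

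## 3 Convergence Analysis

### 3.1 Main results

We state the theorem in terms of the points that the method actually visits. For $\chi\ge1$, consider the condition
$$
\text{for all large }k\text{ there is }h_k\sqsubseteq y_k\text{ with }Qh_k=Qy_k\text{ and }\|h_k\|\le\chi\|Qy_k\|. \tag{3.1}
$$
By Lemma 2.1, it **always holds with $\chi=\bar\chi$**. Under (1.2) it holds with $\chi=1$ and $h_k=0$, so part (a) below contains the theorem of [1].

**Theorem 3.1.** *There is an absolute constant $\chi_0\ge4$ with the following property. Suppose that the iterates (2.1) satisfy (3.1) and that either*

*(a) $\beta>(2\chi^2+1)\|A\|$, or*

*(b) $\beta>\max\{\chi,\chi_0\}^2\|A\|$.*

*Then the sequence $(x_k,y_k,z_k)$ has finite length and converges to a stationary point of (1.1). Its distance to the limit is $O(k^{-\alpha})$ for some $\alpha>0$, which may depend on the instance and the initial point.*

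**Theorem 3.2.** *Fix any $M$, and let $3R<\beta\le\bar\chi^2R$. There are a rank-one matrix $A\succeq0$ with $\|A\|=R$, a number $\gamma>0$ and weights $\sigma_i\ge0$ for which (2.1) does not converge. The initial point can be taken as in the experiments of [1]: $x_0$ is a unit leading eigenvector of $A$, and $z_0=0$. If $\beta<\bar\chi^2R$, all weights can be taken positive.*

**Corollary 3.1.** *Fix $M$ with $\bar\chi\ge\chi_0$, and let $\beta>R>0$. The iteration (2.1) converges for all $A\succeq0$ with $\|A\|\le R$, all $\gamma,\sigma\ge0$ and all initial points if and only if $\beta>\bar\chi^2R$.*

*Proof.* Sufficiency is Theorem 3.1(b). If $\beta\le\bar\chi^2R$, apply Theorem 3.2 with $\beta/\bar\chi^2$ in place of $R$. ∎

The hypothesis on $\bar\chi$ is typical of high-dimensional data. Say that $V$ is in *general position* if $0<d<p$ and any $p-d$ columns of $Q$ are independent. For $D=I$ and $0<d<p$, this holds almost surely when the observations have a joint density.

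**Corollary 3.2.** *If $V$ is in general position, then $\bar\chi^2\ge d+1$. Hence Corollary 3.1 applies whenever $d\ge\chi_0^2$.*

*Proof.* Choose a unit vector in $V^\perp$ that vanishes on $p-d-1$ coordinates. One of its other $d+1$ entries has square at most $1/(d+1)$. Let $S$ consist of these $p-d$ coordinates. Let $U$ consist of the rows indexed by $S$ of a matrix whose columns are an orthonormal basis of $V^\perp$. Then $U$ is square, and its least singular value is at most $(d+1)^{-1/2}$. Since $Q_{SS}=UU^T$, some unit vector $f$ supported in $S$ has $\|Qf\|^2\le1/(d+1)$, and this $f$ is basic. ∎

The rest of this section proves Theorem 3.1. We first reduce convergence to a summed inequality for the residuals. We then use (3.1) to bound the constraint violation, which gives (a). For (b), we filter this bound so that nothing is lost at the frequency where the method first becomes unstable.

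### 3.2 Reduction to a summed inequality

Write $\Delta f_k=f_k-f_{k-1}$ for any sequence $f$. Put
$$
E=MAM^T/\beta,\qquad e=\|E\|<\tfrac13,\qquad g=(\gamma/\beta)\rho+\iota,
$$
$$
u_k=Mx_k,\qquad a_k=\Delta u_k,\qquad w_k=Qz_k/\beta,\qquad q_k=Qy_k .
$$
Thus $u_k,a_k\in V$ and $w_k,q_k\in V^\perp$. The last two steps of (2.1) give $Pz_k=\beta Eu_k$ for $k\ge1$. The first step gives $\xi_k:=z_k/\beta-a_k\in\partial g(y_k)$. Hence, for $k\ge2$,
$$
y_k=u_k-Ea_k+q_k,\qquad \xi_k=Eu_k-a_k+w_k,\qquad \Delta w_k=-q_k. \tag{3.2}
$$
From now on all indices are sufficiently large. Set
$$
Y_k=P\Delta y_k=a_k-E\Delta a_k,\qquad b_k=Ea_k-\Delta a_k,\qquad\text{so that}\quad\Delta\xi_k=b_k-q_k .
$$
Write $\xi_k=\eta_k+\lambda_ky_k$, where $\eta_k\in(\gamma/\beta)\partial\rho(y_k)$, $\lambda_k\ge0$ and $\lambda_k(1-\|y_k\|)=0$.

All these sequences are bounded. Indeed, $(I-E)u_k=Py_k-Eu_{k-1}$ gives $\limsup\|u_k\|\le1/(1-2e)$. The vectors $\eta_k$ are bounded. Applying $Q$ to $\xi_k$ gives
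$$
(1+\lambda_k)w_k=Q\eta_k+\lambda_kw_{k-1},
$$
so $w_k$ is a convex combination of $Q\eta_k$ and $w_{k-1}$. Thus $w_k$, $\xi_k$ and $\lambda_k$ are bounded.

The gaps in the subgradient inequality for $g$ are
$$
G_{i,j}=g(y_i)-g(y_j)-\langle\xi_j,y_i-y_j\rangle=\langle y_i,\eta_i-\eta_j\rangle+\lambda_j\langle y_j,y_j-y_i\rangle .
$$
Every coordinate contributes a nonnegative amount to $\langle y_i,\eta_i-\eta_j\rangle$. The last term is at least $\frac12\lambda_j\|y_i-y_j\|^2$. Therefore
$$
0\le\langle h_i,\eta_i-\eta_j\rangle\le\langle y_i,\eta_i-\eta_j\rangle\le G_{i,j},\qquad \tfrac12\lambda_j\|y_i-y_j\|^2\le G_{i,j}. \tag{3.3}
$$
Also $G_{i,j}+G_{j,i}=\langle y_i-y_j,\xi_i-\xi_j\rangle$. We write $G^{(l)}_k=G_{k+l,k}$.

Define
$$
\mathcal L(y,w)=g(y)-\tfrac12\langle y,Ey\rangle-\langle w,Qy\rangle,\qquad \ell_k=\mathcal L(y_k,w_k),
$$
$$
K_k=\langle a_k,(I-E^2)a_k\rangle+\|q_k\|^2,\qquad K^J_k=\sum_{|j-k|\le J}K_j .
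$$
For real sequences $F,F'$, write $F\preceq F'$ if there are $C,J$, possibly depending on the trajectory, such that
$$
\sum_{k=m}^n(F_k-F'_k)\le C\big(|\ell_m-\ell_n|+K^J_m+K^J_n\big)\quad\text{for all large }m\text{ and all }n\ge m. \tag{3.4}
$$
This relation is transitive and follows from an eventual pointwise inequality. It is preserved under sums and nonnegative multiples. Write $F\simeq F'$ if it holds in both directions.

Call $F$ *small* if $|F_k|=O(K_k^J)$ for some $J$. A small sequence is equivalent under $\simeq$ to each of its shifts.

A *local quadratic form* is a finite sum of terms $\langle a_{k+i},f(E)a_{k+j}\rangle$ and $c\langle q_{k+i},q_{k+j}\rangle$, where $f$ is a real polynomial and $c\in\mathbb R$. Its *$a$-symbol* is the sum of the corresponding terms $f(\varepsilon)\cos((i-j)\omega)$. Its *$q$-symbol* is the sum of the terms $c\cos((i-j)\omega)$. We regard both as polynomials in $\varepsilon$ and
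$$
r=2-2\cos\omega\in[0,4].
$$
For example, $\|b\|^2$ has $a$-symbol $(1-\varepsilon)r+\varepsilon^2$. For $l>0$, define the following polynomials in $r$:
$$
X_l=\sum_{j=0}^{l-1}\cos j\omega,\qquad X_{-l}=-\sum_{j=1}^l\cos j\omega,\qquad \mu_{\pm l}=\frac{1-\cos l\omega}{r}.
$$
They satisfy $X_l+X_{-l}=r\mu_l$.

**Lemma 3.1.** *(i) If both symbols of a local quadratic form $F$ are nonpositive for $r\in[0,4]$ and $\varepsilon\in[0,e]$, then $F\preceq0$.*

*(ii) The sequences $G^{(l)}$ and $\Delta\ell$ are small. Moreover, $G^{(l)}$ is equivalent to a local quadratic form with*
$$
q\text{-symbol }\ -X_l,\qquad a\text{-symbol }\ (1-\varepsilon^2)X_l+\big(\varepsilon-(1-\varepsilon)r\big)\mu_l . \tag{3.5}
$$

*Proof.* (i) Replace $a_k,q_k$ by zero outside $[m,n]$, and sum the form over all integers. The result differs from $\sum_{k=m}^nF_k$ by $O(K^J_m+K^J_n)$ for a fixed $J$. It is nonpositive by Parseval's identity, applied in an eigenbasis of $E$ on $V$ and an orthonormal basis of $V^\perp$.

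(ii) By (3.2), $\xi_j=w_j+Ey_j-(I-E^2)a_j$. Substitution gives
$$
G_{i,j}=\ell_i-\ell_j+\tfrac12\langle y_i-y_j,E(y_i-y_j)\rangle+\langle(I-E^2)a_j,y_i-y_j\rangle+\langle q_i,w_i-w_j\rangle .
$$
For $i=k+l$ and $j=k$, the last three terms make up a local quadratic form. Since $0\le G_{i,j}\le\langle y_i-y_j,\xi_i-\xi_j\rangle$, the sequence $G^{(l)}$ is small. Hence $\Delta\ell$ is small, and telescoping gives $\ell_{k+l}-\ell_k\simeq0$.

The last term has $q$-symbol $-X_l$, because $\Delta w=-q$. Put $\delta=1-\exp(-\mathrm i\omega)$. The map from $a$ to $P(y_{k+l}-y_k)$ has transfer function $(\exp(\mathrm il\omega)-1)(1-\varepsilon\delta)/\delta$. So the $a$-symbol is
$$
\varepsilon\mu_l(1-\varepsilon r+\varepsilon^2r)+(1-\varepsilon^2)(-X_{-l}+\varepsilon r\mu_l).
$$
Substituting $X_{-l}=r\mu_l-X_l$ gives (3.5). ∎

We call (3.5) the symbols of $G^{(l)}$.

**Lemma 3.2.** *If $K\preceq0$, the conclusions of Theorem 3.1 hold.*

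*Proof.* The right side of (3.4) is bounded, so $\sum K_k<\infty$. Since $\Delta\ell$ is small, $\ell_k$ has a limit $\ell_\infty$. Letting $n\to\infty$ gives
$$
\mathcal T_m:=\sum_{k\ge m}K_k\le C(|\ell_m-\ell_\infty|+K^J_m).
$$
The vector $(-(I-E^2)a_k,-q_k)$ belongs to $\partial\mathcal L(y_k,w_k)$ and has norm at most $\sqrt{K_k}$. Thus every cluster point of $(y_k,w_k)$ is a critical point of $\mathcal L$ with value $\ell_\infty$.

We use the Łojasiewicz inequality [3, Theorem 3.1]. It states that if a semialgebraic function $f$ has closed domain and is continuous on it, then near each critical point $\bar v$ we have $|f(v)-f(\bar v)|^\vartheta\le C\operatorname{dist}(0,\partial f(v))$ for some $C$ and $\vartheta<1$. Apply this to $\mathcal L$, and cover the compact cluster set by finitely many such neighborhoods. We obtain $|\ell_m-\ell_\infty|^{2\vartheta}\le CK_m$ for large $m$, with $\vartheta\in(\frac12,1)$. Therefore $\mathcal T_m^{2\vartheta}\le CK_m^J$.

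For $t_i=\mathcal T_{i(2J+1)}$ this yields $t_{i+1}^{2\vartheta}\le C(t_i-t_{i+1})$. Unless the $t_i$ eventually vanish, the differences $t_{i+1}^{1-2\vartheta}-t_i^{1-2\vartheta}$ are eventually bounded below by a positive constant. This follows from the mean value theorem when $t_{i+1}\ge t_i/2$, and is immediate otherwise. Hence $\mathcal T_m=O(m^{-1/(2\vartheta-1)})$, and
$$
\sum_{k=m}^{2m-1}\sqrt{K_k}\le\sqrt{m\mathcal T_m}=O(m^{-\alpha}),\qquad\alpha=\frac{1-\vartheta}{2\vartheta-1}.
$$
Summing over dyadic blocks gives finite length and the stated rate for $(u_k,w_k)$, and therefore for $(x_k,y_k,z_k)$. The limit is stationary by (3.2), the identity $Pz_k=\beta Eu_k$, and the closedness of the graph of $\partial g$. ∎

### 3.3 Bounding the constraint violation

Put $s=\chi^{-2}\in(0,1]$. A polynomial in $r$ acts on sequences by letting $r$ act as $(rf)_k=2f_k-f_{k-1}-f_{k+1}$.

**Lemma 3.3.** *Let $\phi$ be a real polynomial in $r$. Set $\zeta=\phi\Delta\eta$, $\nu=\phi\Delta(\lambda y)$, $\psi=s\phi+(1-s)\phi^2$, and*
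$$
H=s\|q\|^2-2s\langle q,\phi q\rangle+(1-s)\|\phi b\|^2,\qquad \Omega_k=2\lambda_k\langle q_k,(\psi\Delta y)_{k+1}\rangle .
$$
*Then*
$$
2s\langle h,\zeta\rangle+2(1-s)\langle\zeta,\nu\rangle\preceq H+\Omega. \tag{3.6}
$$

*Proof.* By (3.1), $Qh=q$ and $s\|Ph\|^2\le(1-s)\|q\|^2$. Hence
$$
2s\langle h,\zeta\rangle\le2s\langle q,\zeta\rangle+s\|q\|^2+(1-s)\|P\zeta\|^2 .
$$
Since $\zeta+\nu=\phi b-\phi q$, we have $\langle q,\zeta\rangle=-\langle q,\phi q\rangle-\langle q,\nu\rangle$ and
$$
\|P\zeta\|^2=\|\phi b\|^2-2\langle\zeta,\nu\rangle-2\langle\phi q,\nu\rangle-2\|Q\nu\|^2-\|P\nu\|^2 .
$$
So the left side of (3.6) is at most $H-2\langle sq+(1-s)\phi q,\nu\rangle$.

The expression following $H$ is a linear combination of small sequences $\lambda_{k+j}\langle q_{k+i},q_{k+j}\rangle$. Shift each of them so that $j=0$. As $\phi$ is a symmetric operator, the result is $2\lambda_k\langle q_k,(\psi\Delta q)_{k+1}\rangle=\Omega_k$. ∎

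The cubic term $\Omega$ comes from the ball constraint. The next lemma compares it with the gaps.

**Lemma 3.4.** *We have*
$$
2\lambda_k\langle q_k,\Delta y_{k+1}\rangle\le2\lambda_k\langle Y_k-Y_{k+1},Y_{k+1}\rangle+2\lambda_k\langle E(a_k+\Delta a_k),Y_{k+1}\rangle-\lambda_k^2\|Y_{k+1}\|^2 \tag{3.7}
$$
*and*
$$
0\preceq-s\|q\|^2+(1-s)\|b\|^2+\|E(a+\Delta a)\|^2+G^{(-1)}. \tag{3.8}
$$
*Moreover, $\|a\|^2\preceq0$ implies $K\preceq0$.*

*Proof.* By (3.3),
$$
\langle q_k,\Delta y_{k+1}\rangle\le\langle q_{k+1},\Delta y_{k+1}\rangle=\langle b_{k+1}-\Delta\xi_{k+1},\Delta y_{k+1}\rangle\le\langle b_{k+1},Y_{k+1}\rangle-\tfrac12\lambda_k\|Y_{k+1}\|^2 .
$$
Substituting $b_{k+1}=Y_k-Y_{k+1}+E(a_k+\Delta a_k)$ proves (3.7).

The first term on the right of (3.7) is at most $\frac12\lambda_k\|Y_k\|^2\le G^{(-1)}_k$. The other two sum to at most $\|E(a_k+\Delta a_k)\|^2$. For $\phi=1$, both terms on the left of (3.6) are nonnegative by (3.3). This proves (3.8).

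Finally, add $G^{(1)}\ge0$ to the right side of (3.8). The resulting $q$-symbol is $-s-r/2$, and the $a$-symbol is bounded. Lemma 3.1 gives $s\|q\|^2\preceq C\|a\|^2$, which implies the last claim. ∎

**Proof of Theorem 3.1(a).** Let $e_0=1/(2\chi^2+1)$, so that $e<e_0\le\frac13$ and $s=2e_0/(1-e_0)$. Put
$$
\mu=\frac2{1-e_0}-2e_0\ge2,\qquad c_{-1}=\mu+\frac s2,\qquad c_1=\mu-\frac s2 .
$$
Replace $G^{(-1)}$ in (3.8) by the larger sequence $c_{-1}G^{(-1)}+c_1G^{(1)}$. The $q$-symbol becomes $-c_{-1}r/2\le0$. The $a$-symbol becomes
$$
(1-s)\big((1-\varepsilon)r+\varepsilon^2\big)+\varepsilon^2(1+2r)+(1-\varepsilon^2)\big(\tfrac12c_{-1}r-s\big)+\mu\big(\varepsilon-(1-\varepsilon)r\big),
$$
which is affine in $r$.

At $r=0$ it equals $2\varepsilon^2+\mu\varepsilon-s$, which increases with $\varepsilon$ and vanishes at $e_0$. At $r=4$ it equals
$$
(2-\varepsilon)^2\left[1-s+\frac{9\varepsilon^2}{(2-\varepsilon)^2}-\mu\,\frac{1-2\varepsilon}{2-\varepsilon}\right].
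$$
The bracket increases with $\varepsilon$, and at $\varepsilon=e_0$ the whole expression equals $-2e_0(1-2e_0)(1+e_0)<0$.

The $a$-symbol is therefore negative on the compact set $[0,4]\times[0,e]$. Lemma 3.1 gives $\|a\|^2\preceq0$, and Lemmas 3.4 and 3.2 finish the proof. ∎

### 3.4 The sharp bound

Condition (3.1) persists when $\chi$ increases. So for (b) it suffices to prove $\|a\|^2\preceq0$ whenever $e<s\le s_0$, where $s_0\le\frac1{16}$ is an absolute constant. We may then take $\chi_0=s_0^{-1/2}$.

In this subsection we assume $e<s\le\frac1{16}$. Constants written as $C$ or $C_L$ are independent of the dimensions, the instance, the trajectory and $s$. We first show that the multiplier of the ball constraint eventually becomes small.

**Lemma 3.5.** *For all large $k$, $\lambda_k\le C\sqrt s$.*

*Proof.* For large $k$ we have $\|u_k\|\le2$, $\|a_k\|\le4$ and $K_k\le17$. Put $U_k=\langle u_k,(I-E^2)u_k\rangle+\|w_k\|^2$. Expanding (3.2) gives
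$$
\Delta U_k=2\langle y_k,Ey_k\rangle-2\langle y_k,\xi_k\rangle-\langle a_k,(I-E^2)(I-2E)a_k\rangle-\|q_k\|^2. \tag{3.9}
$$
Since $\langle y_k,\xi_k\rangle\ge\lambda_k$ and $\langle y_k,\Delta\xi_k\rangle\ge\Delta\lambda_k$, we get
$$
\Delta U_k\le2s-2\lambda_k-\tfrac12K_k, \tag{3.10}
$$
$$
\Delta\lambda_k\le\langle y_k,b_k\rangle-\|q_k\|^2. \tag{3.11}
$$
The differenced sequences also satisfy the linear relations (3.2). Applying (3.9) to them and using (3.3) gives
$$
\Delta K_k\le(2s-\lambda_k)\|Y_k\|^2-\tfrac12\|\Delta a_k\|^2. \tag{3.12}
$$

As $U_k\ge0$, (3.10) provides arbitrarily large $m$ with $\lambda_m\le2s$ and $K_m\le6s$. Fix such an $m$, and let
$$
\kappa=\big(s+\sup\nolimits_{k\ge m}K_k\big)^{1/2}\in[4s,5].
$$

*Step 1: $\lambda_n\le C\kappa$ for $n\ge m$.* Put $\Lambda_k=\lambda_k+\langle u_k,a_k\rangle-\frac12\langle u_k,Eu_k\rangle$. Then $|\Lambda_k-\lambda_k|\le C\kappa$ for $k\ge m$. By (3.11) and $a_k=Y_k+E\Delta a_k$,
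$$
\Delta\Lambda_k\le\langle a_k,a_{k-1}\rangle+\tfrac12\langle a_k,Ea_k\rangle-\langle Ea_k,b_k\rangle\le C(\|Y_k\|^2+\|\Delta a_k\|^2).
$$
If $\lambda_k>\kappa$, then (3.12) bounds the right side by $-C\Delta K_k/\kappa$.

Suppose $\lambda_n>\kappa$, and let $j\in[m,n)$ be the last index with $\lambda_j\le\kappa$. Summing over $j<k\le n$ gives $\Lambda_n-\Lambda_j\le CK_j/\kappa\le C\kappa$. This proves Step 1.

*Step 2: $\kappa\le C\sqrt s$.* Put $\Phi_k=K_k+5s(\lambda_k-\langle u_k,a_k\rangle)$. By Step 1 and $\kappa\le5$, we have $|\Phi_k-K_k|\le Cs$ for $k\ge m$. From (3.11), (3.12) and the bounds on $u_k,a_k$,
$$
\begin{aligned}
\Delta K_k&\le4s\|a_k\|^2-\tfrac14\|\Delta a_k\|^2,\\
\Delta\lambda_k&\le4s+\|\Delta a_k\|-\|q_k\|^2,\\
\Delta\langle u,a\rangle_k&=\|a_k\|^2+\langle u_{k-1},\Delta a_k\rangle\ge\|a_k\|^2-2\|\Delta a_k\|.
\end{aligned}
$$
Therefore
$$
\Delta\Phi_k\le-sK_k+20s^2+15s\|\Delta a_k\|-\tfrac14\|\Delta a_k\|^2\le-s\Phi_k+Cs^2 .
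$$
Since $\Phi_m\le Cs$, induction gives $\Phi_k\le Cs$ for all $k\ge m$. Hence $K_k\le Cs$ for these $k$. ∎

For a positive integer $L$, to be fixed below, define
$$
\tau=\frac s{1-s},\qquad T=r-\tau,\qquad\phi=\Big(\frac{4-r}{4-\tau}\Big)^L,\qquad J=2L+10,
$$
$$
\Gamma_k=\|(Ta)_k\|^2+\sum_{0<|l|\le J}G^{(l)}_k .
$$
At $\beta=\bar\chi^2\|A\|$, the example of Section 4 has undamped oscillations with $r=\tau$ on which all gaps vanish. A sharp proof can therefore afford only errors that vanish on these oscillations, as $\Gamma$ does.

**Lemma 3.6.** *With this $\phi$, there is a constant $C_L$ depending only on $L$ such that*
$$
0\preceq H+\tfrac56G^{(-1)}+\tfrac45G^{(1)}+C_Ls^{1/4}\Gamma .
$$

*Proof.* Let $\widehat\Gamma_k=\sum_{|j-k|\le J}\Gamma_j$. Since $\Gamma$ is small, $\widehat\Gamma\simeq(2J+1)\Gamma$. We estimate the terms of (3.6) pointwise, using Lemma 3.5 throughout.

*The left side.* The vector $\zeta_k$ is a combination of the $\eta_j$ with $|j-k|\le L+1$. Its coefficients sum to zero and are bounded in terms of $L$. By (3.3), the numbers $|\langle h_k,\zeta_k\rangle|$ and $|\langle y_i,\zeta_k\rangle|$, for $|i-k|\le L+1$, are at most $C_L\widehat\Gamma_k$. The vector $\nu_k$ is the same combination of the $\lambda_jy_j$. So the left side of (3.6) is at least $-C_L\sqrt s\,\widehat\Gamma_k$.

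*An auxiliary bound.* Let $\hat a_k=\max_{|j-k|\le1}\|a_j\|$. We have $a_j=Y_j+E\Delta a_j$ for $j=k,k+1$, and $a_{k-1}=(2-\tau)a_k-a_{k+1}-(Ta)_k$. These give
$$
\hat a_k\le3\max\{\|Y_k\|,\|Y_{k+1}\|\}+\|(Ta)_k\|+6s\hat a_k .
$$
By (3.3) and $\lambda_k\le C$, it follows that
$$
\lambda_k\hat a_k^2\le C\Gamma_k. \tag{3.13}
$$

*The main part of $\Omega$.* By Young's inequality and (3.3),
$$
2\lambda_k\langle Y_k-Y_{k+1},Y_{k+1}\rangle\le\lambda_k\big(\tfrac5{12}\|Y_k\|^2+\tfrac25\|Y_{k+1}\|^2\big)\le\tfrac56G^{(-1)}_k+\tfrac45G^{(1)}_k .
$$
So (3.7) and (3.13) give
$$
2\lambda_k\langle q_k,\Delta y_{k+1}\rangle\le\tfrac56G^{(-1)}_k+\tfrac45G^{(1)}_k+Cs\Gamma_k .
$$

*The rest of $\Omega$.* Since $q_k=b_k-\Delta\xi_k$, this equals
$$
2\lambda_k\langle b_k,((\psi-1)Y)_{k+1}\rangle-2\lambda_k\langle\Delta\xi_k,((\psi-1)\Delta y)_{k+1}\rangle. \tag{3.14}
$$
Because $\psi(\tau)=1$, the polynomial $T$ divides $\psi-1$, and the quotient has coefficients bounded in terms of $L$. Hence $\|((\psi-1)Y)_{k+1}\|\le C_L\widehat\Gamma_k^{1/2}$. Also $\|b_k\|\le C\hat a_k$. By (3.13), the first term of (3.14) is at most $C_L\sqrt{\lambda_k}\,\widehat\Gamma_k\le C_Ls^{1/4}\widehat\Gamma_k$.

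For the second term, use the identity
$$
\langle\Delta\xi_k,\Delta y_j\rangle=G_{j,k-1}-G_{j,k}-G_{j-1,k-1}+G_{j-1,k}.
$$
It shows that this term is at most $C_L\sqrt s\,\widehat\Gamma_k$. Inserting these estimates into (3.6) proves the lemma. ∎

It remains to choose weights $c_l$ for the gaps. Put $X=\sum c_lX_l$ and $\mu=\sum c_l\mu_l$, with sums over $0<|l|\le J$. The symbols of $H+\sum c_lG^{(l)}$ are
$$
\begin{aligned}
\Sigma_q(r)&=s(1-2\phi)-X,\\
\Sigma_a(r,\varepsilon)&=(1-s)\phi^2\big((1-\varepsilon)r+\varepsilon^2\big)+(1-\varepsilon^2)X+\mu\big(\varepsilon-(1-\varepsilon)r\big).
\end{aligned}
$$

**Lemma 3.7.** *There are absolute constants $L$ and $\theta,c>0$ with the following property. For all $s$ below a positive absolute constant, there are weights with $c_l\ge\theta$ for $0<|l|\le J$, $c_{-1}\ge\frac56+\theta$ and $c_1\ge\frac45+\theta$, such that*
$$
\Sigma_q\le0,\qquad\Sigma_a\le-cT^2-\tfrac12(s-\varepsilon)\qquad(0\le r\le4,\ 0\le\varepsilon\le s).
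$$

*Proof.* Set $c_l=\theta$ for $l\notin\{-1,1,10\}$. Determine $c_{-1},c_1,c_{10}$ from the linear equations
$$
X(\tau)=-s,\qquad X'(\tau)=-2s\phi'(\tau),\qquad\mu(\tau)=1-s, \tag{3.15}
$$
where primes denote derivatives in $r$. The first two equations make $\Sigma_q$ divisible by $T^2$. Using $(1-s)r=(1-s)T+s$, we find
$$
\Sigma_a(r,s)=(1-s)T\big((1-s)\phi^2-\mu\big)+s(1-s^2)(1-\phi)^2-(1-s^2)\Sigma_q .
$$
So the third equation makes $\Sigma_a(r,s)$ divisible by $T^2$ as well.

*Step 1: the case $s=\theta=0$.* We have $X_l(0)=l$, $X_l'(0)=-l(l-1)(2l-1)/12$ and $\mu_l(0)=l^2/2$. Thus (3.15) is equivalent to
$$
\sum c_ll=0,\qquad\sum c_ll^2=2,\qquad\sum c_ll^3=3 .
$$
This Vandermonde system is nonsingular, and its solution is
$$
c_{-1}=\tfrac{19}{22}>\tfrac56,\qquad c_1=\tfrac56>\tfrac45,\qquad c_{10}=\tfrac1{330}.
$$
The polynomials $X_{\pm1}$ are affine and $X(0)=X'(0)=0$. Hence
$$
-\Sigma_q=X=\frac1{330}\sum_{j=0}^9\Big(\cos j\omega-1+\frac{j^2r}2\Big)\ge\frac{r^2}{660}.
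$$
Here each summand is nonnegative because $|\sin(j\omega/2)|\le j|\sin(\omega/2)|$, and the summand with $j=2$ equals $r^2/2$.

Next, $r\mu-X=\sum c_lX_{-l}$ and $c_{-1}=c_1+10c_{10}$ give
$$
-\Sigma_a(r,0)=r(Z-\phi^2),\qquad Z=\frac5{12}+\frac1{330}\sum_{j=1}^{10}\mu_j .
$$
We have $Z\ge\frac5{12}$ and $Z(0)=1$. In particular, $Z\ge1-C_1r$ on $[0,4]$ for an absolute constant $C_1>0$. Fix an integer $L\ge6(C_1+1)$, and note that
$$
\phi^2=(1-r/4)^{2L}\le(1+Lr/2)^{-1}.
$$
If $r\le4/L$, then $\phi^2\le1-Lr/6$, so $Z-\phi^2\ge r$. If $r\ge4/L$, then $\phi^2\le\frac13$, so $Z-\phi^2\ge\frac1{12}\ge r/48$.

Thus the polynomials $\Sigma_q/T^2$ and $\Sigma_a(r,s)/T^2$ are both at most $-1/660$ on $[0,4]$ when $s=\theta=0$.

*Step 2: small $s$ and $\theta$.* Now $L$ and $J$ are fixed. Near $(s,\theta)=(0,0)$, the system (3.15) has a unique solution, which is continuous in $(s,\theta)$. The two quotient polynomials have bounded degree and continuous coefficients. Take $c=1/2000$, and fix $\theta>0$ small enough. Then, for all small $s$, the weights obey the stated bounds and both quotients are at most $-2c$ on $[0,4]$.

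*Step 3: $0\le\varepsilon\le s$.* Since $\mu(\tau)=1-s$, for small $s$ we have
$$
\partial_\varepsilon\Sigma_a=(1-s)\phi^2(2\varepsilon-r)-2\varepsilon X+(1+r)\mu\ge1-C(|T|+s)\ge\tfrac12-C^2T^2 .
$$
Integrating from $\varepsilon$ to $s$ gives
$$
\Sigma_a(r,\varepsilon)\le-(2c-C^2s)T^2-\tfrac12(s-\varepsilon).
$$
This proves the claim when $C^2s\le c$. ∎

**Proof of Theorem 3.1(b).** Take $L,\theta,c$ from Lemma 3.7. Choose $s_0\le\frac1{16}$ so that the lemma applies for $s\le s_0$ and so that the constant of Lemma 3.6 satisfies $C_Ls_0^{1/4}\le\min\{\theta,c\}$. For $e<s\le s_0$,
$$
0\preceq H+\sum_{0<|l|\le J}c_lG^{(l)}+c\|Ta\|^2\preceq-\tfrac12(s-e)\|a\|^2 .
$$
The first relation follows from Lemma 3.6 and the nonnegativity of the gaps. The second follows from Lemmas 3.7 and 3.1. Hence $\|a\|^2\preceq0$, and Lemmas 3.4 and 3.2 complete the proof. ∎

## 4 Nonconvergence At and Below the Threshold

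We now prove Theorem 3.2. We choose the weights so that the iteration stays in a plane determined by a vector attaining $\bar\chi$.

*The instance.* Put $s=\bar\chi^{-2}$ and $e=R/\beta$, so that $s\le e<\frac13$. Let $f$ be a basic unit vector with $\|Qf\|^2=s$, and let $S$ be its support. Every vector supported in $S$ is basic, so $f_S$ minimizes the Rayleigh quotient of $Q_{SS}$. Therefore
$$
(Qf)_S=sf_S,\qquad(Pf)_S=(1-s)f_S. \tag{4.1}
$$
Take $x_0=M^Tf/\sqrt{1-s}$, $z_0=0$, $A=Rx_0x_0^T$ and $\gamma=\beta$. For a small $\delta\ge0$, let $\sigma_i=\delta|f(i)|$ for $i\in S$. For the moment, let $\sigma_i=\infty$ for $i\notin S$, meaning that thresholding sets these coordinates to zero.

*Reduction to the plane.* Let $\pi_\delta(t)=\operatorname{sign}(t)\min\{1,(|t|-\delta)_+\}$. By (4.1) and induction, the iterates for $k\ge1$ have the form $y_k=t_kf$, $u_k=\alpha_kPf$, $w_k=\omega_kQf$. The first step gives
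$$
t_1=\sqrt{1-s}-\delta,\qquad\alpha_1=\frac{t_1}{1-e},\qquad\omega_1=-t_1 .
$$
Afterwards $(\alpha_{k+1},\omega_{k+1})=\Psi_\delta(\alpha_k,\omega_k)$, where
$$
\Psi_\delta(\alpha,\omega)=\Big(\frac{t-e\alpha}{1-e},\ \omega-t\Big),\qquad t=\pi_\delta\big((1+e)(1-s)\alpha+s\omega\big).
$$
The strip $\mathcal R=\{|\alpha|\le1/(1-2e)\}$ is invariant and contains $(\alpha_1,\omega_1)$. In this strip, $\omega$ changes by at most 1 per step and moves toward zero when $|\omega|$ is large. So the orbit is bounded, and so are the vectors being thresholded. Sufficiently large finite weights outside $S$ therefore give the same orbit.

*The map $\Psi_0$.* Where $|t|<1$, the map $\Psi_0$ coincides with a linear map whose matrix satisfies
$$
\det=\frac{1-s}{1-e}\ge1,\qquad\operatorname{tr}=\frac{2(1-s)-e}{1-e}>0,\qquad1-\operatorname{tr}+\det=\frac s{1-e}>0 .
$$
Its eigenvalues are thus either nonreal with modulus $\sqrt{\det}$, or real and both greater than 1. Hence there is a norm $|\cdot|_*$ with $|\Psi_0v|_*\ge\varrho|v|_*$ near the origin, where $\varrho>1$ if $e>s$ and $\varrho=1$ if $e=s$.

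If $v\in\mathcal R$ and $\Psi_0v=0$, then $|t|=e|\alpha|<1$, so $v=0$ by invertibility of the linear map. Also $|\Psi_0v|_*\to\infty$ as $v\to\infty$ in $\mathcal R$. It follows that, for all sufficiently small $\epsilon>0$,
$$
v\in\mathcal R,\quad|v|_*\ge\epsilon\quad\Longrightarrow\quad|\Psi_0v|_*\ge\varrho\epsilon .
$$

*Nonconvergence.* Fix such an $\epsilon$, smaller than the value of $|(\alpha_1,\omega_1)|_*$ at $\delta=0$. If $e=s$, take $\delta=0$. If $e>s$, take $\delta>0$ sufficiently small. Since $|\pi_\delta-\pi_0|\le\delta$, in either case the set $\{v\in\mathcal R:|v|_*\ge\epsilon\}$ is invariant under $\Psi_\delta$ and contains the orbit.

A limit of the orbit would be a fixed point of $\Psi_\delta$. Every fixed point has $t=0$, $\alpha=0$ and $|\omega|\le\delta/s$, and so lies outside this set when $\delta$ is small enough. The orbit therefore does not converge. ∎

## 5 Conclusions

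The ADMM of Ames and Hong needs no assumption on its multipliers once $\beta$ is chosen according to the condition number of the constraint subspace. The bound $(2\bar\chi^2+1)\|A\|$ suffices for every subspace. For $\bar\chi\ge\chi_0$ the exact threshold is $\bar\chi^2\|A\|$, the value at which the planar example of Section 4 loses linear stability.

Two questions remain. We have not computed $\chi_0$, and for $\sqrt3<\bar\chi<\chi_0$ we show only that the threshold ratio $\beta/\|A\|$ lies between $\bar\chi^2$ and $2\bar\chi^2+1$. Also, the threshold is a worst case over the weights and the matrix $A$. A particular run may satisfy (3.1) with $\chi$ far below $\bar\chi$. Bounding this $\chi$ under a statistical model could help explain why small penalties succeed in the experiments of [1].
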